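\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PSD}{\mathbb{S}_+}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\WC}{\mathrm{(WC)}}
\newcommand{\WCw}{(\mathrm{WC}_w)}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gvec}{vec}

\title{A Sharp Condition for Universality of the Weak Recovery Threshold\\
in the Matrix Tensor Product Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

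\begin{document}
\maketitle

\begin{abstract}
Rossetti and Reeves stated that, for every prior satisfying a weak correlation
assumption, the weak recovery threshold of approximate message passing (AMP) in
the matrix tensor product model depends only on the covariance of the signal.
Their assumption bounds $n^{-1}\E\tr A^2$, where $A$ is the posterior covariance
in a Gaussian channel. We show that the statement can fail by an arbitrarily large
factor, and we determine exactly how much more integrability it needs. A bound on
$n^{-1}\E\tr[A^2w(A)]$ implies universality if and only if
$\int^\infty dx/(xw(x))<\infty$. Sufficiency follows from a dimension-free
inequality for the minimum mean-squared error of an arbitrary random vector, and
it gives the linearization of state evolution at every fixed point. Necessity
follows from sub-Gaussian priors with identity covariance and Lipschitz denoisers.
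We also construct two weakly correlated priors with the same covariance and the
same state evolution. The first can be recovered in polynomial time far below the
spectral threshold, while the second obeys a low-degree lower bound of almost
linear degree up to that threshold.
\end{abstract}

\section{Introduction}
A basic question about a low-rank signal hidden in a large noisy matrix is how
strong it must be before an efficient method can find it. When the rows of the
signal are independent, the answer is governed by second moments. The spectral
transition \cite{BBP} occurs where the uninformative fixed point of
\emph{approximate message passing} (AMP) loses stability, and this point depends
on the prior only through its covariance \cite{LKZ}. Recent work gives sharp
spectral methods for several views \cite{YSL}. For one view with i.i.d.\ entries,
it also identifies the error of the best low-degree polynomial with the first
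stable fixed point of AMP \cite{FJSW}.

State evolution for non-separable denoisers \cite{BMN} allows the same question to
be asked when the rows are dependent. For certain generative priors, a spectral
method built from the covariance again reaches the AMP threshold \cite{Aubin}.
Rossetti and Reeves \cite[Proposition~6 and Corollary~5]{RR} proposed a general
principle for the \emph{matrix tensor product} (MTP) model: under a weak
correlation assumption, every centered prior has the same threshold as the
Gaussian prior with the same covariance. The principle rests on the expansion of
the minimum mean-squared error (MMSE) at zero signal-to-noise ratio (SNR). In fixed
dimension this expansion is classical \cite{GSV,GWSV}. State evolution, however,
sends the dimension to infinity first, so the remainder must be controlled
uniformly. The closest dimension-free estimates that we know require additional
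structure, such as a Stein kernel \cite{LNP} or log-concavity \cite{Guan,KL}.

In this work, we find the exact integrability condition under which the two limits
can be exchanged. The assumption of \cite{RR} bounds the second moment of the
eigenvalues of the posterior covariance. This is not enough, and neither is a bound
on their $x^2\log x$ moment (Theorem~\ref{th:example}). A bound on their
$x^2\log^{1+\delta}x$ moment is enough, even without Lipschitz denoisers
(Theorem~\ref{th:C1}). The main tool is an inequality that holds for every random
vector with a finite fourth moment (Theorem~\ref{th:ineq}). Finally, we give
low-degree evidence that under the original assumption no criterion based on the
covariance and on state evolution can characterize efficient recovery without side
information (Theorem~\ref{th:separation}).

\subsection{The matrix tensor product model}
We use the symmetric form of the model \cite{Reeves,RR}. The signal is a random
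matrix $X\in\R^{n\times d}$ with $\E\|X\|_F^4<\infty$, and the observations are
\begin{align}
Y_k=\frac1{\sqrt n}X\Lambda_kX^\top+G_k,\qquad k=1,\dots,K.
\end{align}
The symmetric $d\times d$ matrices $\Lambda_k$ are known, and the $G_k$ are
independent GOE matrices with off-diagonal variance one. Both $d$ and $K$ are fixed.

For $S$ in the positive semi-definite cone $\PSD^d$, let $H_S=XS^{1/2}+Z$, where $Z$
has independent standard Gaussian entries. The \emph{overlap function} and the
\emph{posterior covariance} are
\begin{align}
\psi_n(S)=\frac1n\E\big[\E[X\mid H_S]^\top\E[X\mid H_S]\big],\qquad
A_S=\Cov(\gvec(X)\mid H_S).
\end{align}
As in \cite{RR}, we consider prior sequences for which $\psi_n$ converges pointwise
to a limit $\psi$. The \emph{state evolution} (SE) of Bayes-optimal AMP is then the
order-preserving recursion
\begin{align}\label{eq:SE}
Q^{\ell+1}=\psi(\cT(Q^\ell)),\qquad \cT(Q)=\sum_{k=1}^K\Lambda_kQ\Lambda_k .
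\end{align}
For fixed $n$, the gradient of $\psi_n$ at $S$ is the linear map
\cite[Proposition~2]{RR}
\begin{align}
\cG_{n,S}(U)=\frac1n\E\tr_n\big[A_S(U\otimes I_n)A_S\big],
\end{align}
where $\tr_n$ is the partial trace over $\R^n$. In particular, $\cG_{n,0}$ depends
only on the prior covariance $A_0$.

\subsection{Definitions and notation}
We write $|\cdot|$ for the Euclidean norm and $\|V\|_2=(\E|V|^2)^{1/2}$ for a
random vector $V$. Scalar functions act on symmetric matrices through their
eigenvalues. The spectral radius is $\rho(\cdot)$, and $\diag(S)$ is the diagonal
part of $S$. A prior is \emph{white} if $\gvec(X)$ has mean zero and identity
covariance. For a white prior, $\cG_{n,0}$ is the identity map. Constants $c,C$ may
change from line to line.

A fixed point $Q^\star$ of \eqref{eq:SE} is \emph{stable} if all orbits that start
close enough to it converge to it. It is \emph{unstable} if there is $\delta>0$
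such that every orbit with $Q^1\succ Q^\star$ reaches distance at least $\delta$
from it. Instability of zero means that AMP amplifies an arbitrarily small initial
overlap.

The SE theorem of \cite{RR} uses the following assumption, in which
$\|X\|_n=\|X\|_F/\sqrt n$.
\begin{itemize}
\item[(S1)] $\E\|X\|_n^2$ converges, and $\phi_n(X)-\E\phi_n(X)\to0$ in probability
whenever, for some fixed $L$ and $p\ge1$,
$|\phi_n(M)-\phi_n(M')|\le L\|M-M'\|_n(1+\|M\|_n^{p-1}+\|M'\|_n^{p-1})$ for all $M,M'$.
\end{itemize}

\section{Regularity of the overlap function}\label{sec:regularity}
\subsection{An inequality for arbitrary signals}
Let $x\in\R^N$ be centered with $\E|x|^4<\infty$, and let $W$ be an independent
standard Brownian motion. Set
\begin{align}
h_t=tx+W_t,\qquad a_t=\E[x\mid h_t],\qquad A_t=\Cov(x\mid h_t),\qquad q(t)=\|a_t\|_2^2 .
\end{align}
The MMSE at SNR $t$ is $\E|x|^2-q(t)$. Define
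\begin{align}
\varepsilon(t)=\frac1t\int_0^t\E\tr\big[A_u^2\min(1,tA_u)\big]\,du .
\end{align}

\begin{theorem}\label{th:ineq}
There is an absolute constant $C$ such that, for every $N$, every such $x$ and every $t>0$,
\begin{align}\label{eq:ineq}
\frac{q(t)}t-\tr A_0^2\ \le\ C\sum_{j\in\mathbb Z}\min(1,2^{-j/2})\,\varepsilon(2^jt).
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ineq}.
\end{proof}

Linear estimation reduces the squared error by at most $t\tr A_0^2$. The quantity
$\varepsilon(u)$ discounts all eigenvalues much smaller than $1/u$. Thus a nonlinear
denoiser can gain at first order only if, at small SNRs $u$, the posterior has
directions with variance of order $1/u$ or more. The gains from different dyadic
scales at most add up.

\subsection{Weighted weak correlation}
The assumption of \cite{RR} can be written as follows.
\begin{itemize}
\item[$\WC$] For each $S\in\PSD^d$, the denoisers $y\mapsto\E[X\mid H_S=y]$ are
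Lipschitz uniformly in $n$. Moreover, $\sup_{n,S}n^{-1}\E\tr A_S^2<\infty$.
\end{itemize}
The second part is stated there as a bound on $\|\cG_{n,S}\|_\op$. The two forms are
equivalent because $\|\cG_{n,S}\|_\op\le n^{-1}\E\tr A_S^2\le d\|\cG_{n,S}\|_\op$.

A \emph{weight} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$ such that
$w(cx)\le cw(x)$ for $c\ge1$. Examples are $(1+x)^\delta$ and
$\log^{1+\delta}(e+x)$, with $0\le\delta\le1$. We consider the following family of
assumptions, which contain no Lipschitz requirement.
\begin{itemize}
\item[$\WCw$] There is $B<\infty$ such that $n^{-1}\E\tr[A_S^2w(A_S)]\le B$ for all
$n$ and all $S\in\PSD^d$.
\end{itemize}
The dividing line will be the Dini condition
\begin{align}\label{eq:dini}
\int_1^\infty\frac{dx}{x\,w(x)}<\infty,\qquad\text{equivalently}\qquad
\sum_{j\ge0}\frac1{w(2^j)}<\infty. \tag{D}
\end{align}
When it holds, dominated convergence gives
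\begin{align}
\omega(t):=\sum_{j\in\mathbb Z}\frac{\min(1,2^{-j/2})}{w(2^{-j}/t)}\longrightarrow0
\qquad\text{as }t\to0 .
\end{align}

\begin{theorem}\label{th:C1}
Let $w$ be a weight satisfying \eqref{eq:dini}.
\begin{enumerate}
\item[(a)] Fix $n$ and $S$, and suppose that the bound in $\WCw$ holds at $S+uI$ for
all $u\ge0$. Then, with an absolute constant $C$, for all $t>0$ and $0\preceq U\preceq tI$,
\begin{align}\label{eq:expansion}
\|\psi_n(S+U)-\psi_n(S)-\cG_{n,S}(U)\|_F\le CB\,t\sqrt{\omega(t)} .
\end{align}
\item[(b)] Under $\WCw$, the limit $\cG_S=\lim_n\cG_{n,S}$ exists for every $S$. The
function $\psi$ is continuously differentiable on $\PSD^d$, boundary included, and
$\nabla\psi(S)=\cG_S$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C1}.
\end{proof}

\section{Weak recovery in the MTP}
\subsection{Stability of SE}
We first record the form of the linearization principle that we need.

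\begin{lemma}\label{lem:stability}
Let $Q^\star$ be a fixed point of \eqref{eq:SE} at which $\psi\circ\cT$ is
differentiable relative to $\PSD^d$, with derivative $\cA$. Then $Q^\star$ is stable
if $\rho(\cA)<1$ and unstable if $\rho(\cA)>1$.
\end{lemma}
\begin{proof}
If $\rho(\cA)<1$, use a norm in which $\cA$ is a strict contraction. Suppose that
$\rho(\cA)>1$. Since SE preserves order, $\cA$ preserves $\PSD^d$. By the
Perron--Frobenius theorem for cones, it has an eigenvector $V\in\PSD^d$ with
eigenvalue $\rho(\cA)$.

Write a symmetric matrix as $\Delta=\Delta_++\Delta_-$, where $\Delta_+$ is its
component in the generalized eigenspaces of modulus $\rho(\cA)$. In suitable norms,
$\|\cA\Delta_+\|\ge r_1\|\Delta_+\|$ and $\|\cA\Delta_-\|\le r_2\|\Delta_-\|$ with
$r_1>\max(1,r_2)$. For small $\Delta=Q-Q^\star$, a step of SE therefore preserves
the inequality $\|\Delta_-\|\le\|\Delta_+\|$ and, when it holds, multiplies
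$\|\Delta_+\|$ by at least $(1+r_1)/2$. So the orbit of $Q^\star+\epsilon V$ leaves a
fixed neighborhood of $Q^\star$ for every $\epsilon>0$. This orbit stays above
$Q^\star$, and any orbit with $Q^1\succ Q^\star$ dominates it when $\epsilon$ is small.
\end{proof}

\begin{cor}\label{cor:threshold}
Assume $\WCw$ and \eqref{eq:dini}. A fixed point $Q^\star$ is stable if
$\rho(\cG_{\cT(Q^\star)}\circ\cT)<1$, and unstable if this radius exceeds one. For
a centered prior, the weak recovery threshold is thus $\rho(\cG_0\circ\cT)=1$, which
depends only on the covariance. For a white prior it is $\rho(\cT)=1$.
\end{cor}
\begin{proof}
Combine Theorem~\ref{th:C1}(b) and Lemma~\ref{lem:stability}.
\end{proof}

We use the spectral radius because $\cG_S\circ\cT$ need not be self-adjoint. The map
$\cT$ is self-adjoint and has a Perron eigenvector in $\PSD^d$. Hence for white
priors our criterion is exactly the norm criterion of \cite[Corollary~5]{RR}.

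\begin{remark}
The lower bound on the threshold applies to all the AMP algorithms in
\cite[Theorem~2]{RR}. Suppose that an iterate has effective SNR $S^\ell$. For any
denoiser, let $\Gamma$ be the limiting $2d\times2d$ Gram matrix of the posterior mean
and the denoiser output. For any reweighting matrices $M_k$,
\begin{align*}
\sum_k(\Lambda_k\oplus M_k)\,\Gamma\,(\Lambda_k\oplus M_k)^\top
=\begin{bmatrix}\cT(\psi(S^\ell))&K^{\ell+1}\\(K^{\ell+1})^\top&\Sigma^{\ell+1}\end{bmatrix}\succeq0,
\end{align*}
where $K^{\ell+1}$ and $\Sigma^{\ell+1}$ are the signal and noise parameters of the
next iterate. Taking a Schur complement gives $S^{\ell+1}\preceq\cT(\psi(S^\ell))$.
Below the threshold, a small initial SNR therefore decays for every choice of
denoisers and weights.
\end{remark}

\begin{cor}
If $\gvec(X)$ is white and log-concave, with any dependence between rows, then zero
is stable when $\rho(\cT)<1$ and unstable when $\rho(\cT)>1$.
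\end{cor}
\begin{proof}
The Brascamp--Lieb inequality \cite{BL} gives $A_{uI}\preceq I/u$. Guan proved that,
for $0<u\le1$, the expected number of eigenvalues of $A_{uI}$ above $3$ is at most
$Cnd\exp(-\log^2u)$; see \cite[(3.2) and (3.11)]{Guan} and also \cite[Section~5]{KL}.
Hence $\E\tr A_{uI}^3\le Cnd$ for all $u\ge0$. Apply Theorem~\ref{th:C1}(a) at $S=0$
with $w(x)=1+x$, and then Lemma~\ref{lem:stability}.
\end{proof}

\subsection{Necessity of the Dini condition}
The next result is the converse of Corollary~\ref{cor:threshold}.

\begin{theorem}\label{th:example}
Let $w$ be any weight for which \eqref{eq:dini} fails. For every $d\ge1$ and
$\kappa>0$, there is a white, uniformly sub-Gaussian prior sequence that satisfies
\textup{(S1)}, $\WC$ and $\WCw$, and for which
\begin{align}\label{eq:example}
\psi(S)=S+\kappa\diag(S)+O(\|S\|_F^2).
\end{align}
Its zero fixed point is unstable whenever $\rho(\cT)>(1+\kappa/d)^{-1}$. When $d=1$,
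it also satisfies $\limsup_n\sup_s\psi_n'(s)\le1+\kappa$.
\end{theorem}
\begin{proof}
The construction is described in Section~\ref{sec:blocks} and verified in
Appendix~\ref{app:example}.
\end{proof}

Taking $w=1$ shows that Proposition~6 and Corollary~5 of \cite{RR} do not hold under
$\WC$. It also shows what that assumption does imply. Let $d=1$ and
$\cT(Q)=\lambda Q$. A white prior with $\limsup_n\sup_s\psi_n'(s)\le B$ has
$s/(1+s)\le\psi(s)\le Bs$. So zero is stable for $\lambda<1/B$ and unstable for
$\lambda>1$. Theorem~\ref{th:example} and the Gaussian prior realize every threshold
in $[1/B,1]$.

\begin{remark}
The Lipschitz constant in $\WC$ may depend on $S$, as it does for the Rademacher
prior used in \cite{RR}. In our examples it is $O(u^{-1/2})$ at $S=uI$, a bound shared
by all log-concave priors. Suppose instead that one constant $L$ works for all
$S=uI$ with $u\le1$. Then $A_{uI}\preceq Lu^{-1/2}I$, and so
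$\varepsilon(t)=O(n\sqrt t)$. For white priors, Appendix~\ref{app:C1} then gives
\eqref{eq:expansion} at $S=0$ with $\omega(t)$ replaced by $O(\sqrt t\log(2/t))$, for
$t\le1$. Theorem~\ref{th:ineq} thus proves the threshold for white priors under this
stronger reading.
\end{remark}

\section{Block scale-mixture model}\label{sec:blocks}
\subsection{Model setup and Bayes-optimal denoiser}
Our examples are heteroskedastic models, as in \cite{BR}, in which the variance
profile is hidden. Call a law $\pi$ on an interval $[0,b]$ \emph{admissible} if it has
mean one and a density bounded above and below by positive constants. Let $\Theta$
be the ratio of these constants. For $b>1$, admissible laws form a convex and weakly
dense subset of the mean-one laws on $[0,b]$. Their variances therefore fill $(0,b-1)$.

An \emph{$m$-block} is a vector $\xi=\sqrt v\,g$, where $v\sim\pi$ and
$g\sim\Normal(0,I_m)$ are independent. It is white, and
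$\E e^{\langle\theta,\xi\rangle}\le e^{b|\theta|^2/2}$. Its denoiser is a Bayesian form
of block James--Stein shrinkage, which was used within AMP in \cite{DJM}.

\begin{lemma}\label{lem:block}
Let $y=\sqrt s\,\xi+Z$ with $s>0$, and put $\zeta=v/(1+sv)$. For every $y$,
\begin{align}
\Cov(\xi\mid y)=\E[\zeta\mid y]\,I_m+\Delta\,\frac{yy^\top}{|y|^2},\qquad
0\le\Delta\le\min\Big(sb^2|y|^2,\frac{2\Theta}s\Big),
\end{align}
where the second term is zero at $y=0$. In particular, $\|\Cov(\xi\mid y)\|_\op\le(1+2\Theta)/s$.
\end{lemma}
\begin{proof}
Given $y$ and $v$, the law of $\xi$ is $\Normal(\sqrt s\,\zeta y,\zeta I_m)$. The formula
follows with $\Delta=sr\Var(\zeta\mid y)$, where $r=|y|^2$. Since
$0\le\zeta\le\min(b,1/s)$, it remains to prove $\Delta\le2\Theta/s$.

Write $1-s\zeta=(1+sv)^{-1}=e^\theta$, so that $\Delta=r\Var(e^\theta\mid y)/s$. If $v$ is
uniform on $[0,b]$, the posterior density of $\theta$ is proportional to
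$\exp((m/2-1)\theta-re^\theta/2)$ on an interval contained in $(-\infty,0]$. The
Brascamp--Lieb inequality $\Var(f)\le\E[(f')^2/V'']$, valid for a density $e^{-V}$ with
$V''>0$ on an interval, gives $\Var(e^\theta\mid y)\le2\E[e^\theta\mid y]/r\le2/r$.
Replacing the uniform law by $\pi$ multiplies the posterior density, and hence the
variance, by at most $\Theta$.
\end{proof}

\subsection{State evolution analysis}
Taking traces in Lemma~\ref{lem:block} bounds the overlap per coordinate $\psi^{(m)}$ of
an $m$-block:
\begin{align}\label{eq:blockoverlap}
\psi_\pi(s)-\frac{2\Theta}{sm}\le\psi^{(m)}(s)\le\psi_\pi(s),\qquad
\psi_\pi(s):=\E\frac{sv^2}{1+sv}.
\end{align}
Every $\psi^{(m)}$ has slope $1$ at zero, whereas the limit $\psi_\pi$ has slope
$1+\Var(v)$. The reason is that $v$ is learned at SNR of order $m^{-1/2}$, which
vanishes in the limit. At that SNR the eigenvalue $\Delta$ can be of order $\sqrt m$.
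To keep its weighted contribution small, we use many block sizes, so that few
variances are being learned at any given SNR.

Suppose that \eqref{eq:dini} fails. Let $J_n'$ be the largest integer with
$4^{J_n'}\le\sqrt n$. Choose $J_n\to\infty$ so slowly that
\begin{align}\label{eq:construction}
Z_n:=\sum_{j=J_n}^{J_n'}\frac1{w(2^j)}\to\infty,\qquad\text{and put}\qquad
n_j=\Big\lfloor\frac{n}{Z_n4^jw(2^j)}\Big\rfloor .
\end{align}
For $d=1$, the prior of Theorem~\ref{th:example} consists of $n_j$ blocks of size $4^j$
for each $J_n\le j\le J_n'$. The remaining $O(\sqrt n)$ coordinates are standard
Gaussian, and all these pieces are independent.

\begin{remark}
The same construction shows that the rate in Theorem~\ref{th:ineq} is sharp. Let $w$
satisfy \eqref{eq:dini} and take $J_n=0$. Then $\WCw$ holds by \eqref{eq:largepart}
below. We always have $\psi^{(m)}(s)/s\ge1-s$. By \eqref{eq:blockoverlap}, also
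$\psi^{(m)}(s)/s\ge1+\Var(v)/2$ when $s\le c$ and $s^2m\ge C$. For small $s$, therefore,
\begin{align*}
\frac{\psi(s)}s-1\ \ge\ c\sum_{2^j\ge C/s}\frac1{w(2^j)}-s .
\end{align*}
Theorem~\ref{th:ineq} bounds the left side by $CB\omega(s)$. The two bounds have the
same order for $w(x)=\log^{1+\delta}(e+x)$ and for $w(x)=(1+x)^\delta$, with $0<\delta<1/2$.
\end{remark}

\subsection{Recovery without side information}
One could try to keep $\WC$ and define the threshold through the true slope of $\psi$.
This describes AMP with a small informative initialization. The next result
indicates that it does not describe efficient recovery from the data alone.

Let $d=K=1$ and $Y=\sqrt{\lambda/n}\,XX^\top+G$. Let $X$ consist of $k$ independent
$m$-blocks, where $n=km$ and $k,m\to\infty$. Write $L^{\le D}$ for the projection onto
polynomials of degree at most $D$ of the likelihood ratio of $Y$ with respect to $G$.
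The projection and the norm are taken under the law of $G$.

\begin{theorem}\label{th:separation}
For every $\epsilon\in(0,1)$ there is an admissible $\pi$ with the following
properties. Whatever the relative growth of $k$ and $m$, the prior is white,
satisfies \textup{(S1)} and $\WC$, and has overlap function $\psi_\pi$. For every fixed
$\lambda\in[\epsilon,1)$:
\begin{enumerate}
\item[(a)] SE started at any $Q^1>0$ converges to a limit of at least $1-\epsilon$;
\item[(b)] an algorithm with input $Y$ and running time $2^kn^{O(1)}$ returns a unit
vector $\hat x$ such that $\langle\hat x,X\rangle^2\ge(1-\epsilon)n$ with probability
tending to one;
\item[(c)] there is $c=c(\pi,\lambda)>0$ such that $\|L^{\le D}\|^2\le2/(1-\lambda)$ for
all $D\le ck$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:separation}.
\end{proof}

If $m=2^k$, part (b) gives nearly perfect recovery in polynomial time at an
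$\epsilon$ fraction of the covariance threshold. If $k=2^m$, part (c) applies up to
degree of order $n/\log n$ for all $\lambda\in[\epsilon,1)$. The two priors have the same
covariance and the same SE.

Part (c) concerns detection, and it transfers to recovery by the usual splitting
argument (see \cite{Li} for results of this type). With fresh Gaussian noise, an
observation at SNR $\lambda'\in(\lambda,1)$ splits into conditionally independent
observations $Y_1,Y_2$ at SNRs $\lambda$ and $\lambda'-\lambda$. Suppose that a unit vector
$\hat x(Y_1)$ satisfies $\langle\hat x,X\rangle^2\ge cn$ with high probability. Then
$\hat x^\top Y_2\hat x$ is of order $\sqrt n$ when the signal is present, and it is
$\Normal(0,2)$ otherwise. The low-degree heuristic \cite{KWB} thus predicts that weak
recovery of the second prior takes time $\exp(n^{1-o(1)})$. This prediction is
conjectural, while (a)--(c) are unconditional.

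Subexponential tradeoffs of this kind are known for sparse PCA \cite{DKWB}, and a
small amount of side information is known to help in block models with many
communities \cite{KMS}. Here both effects occur under the regularity assumptions of
\cite{RR}, with a smooth and concave SE map.

\section{Conclusion and discussion}
We have shown that $\WCw$ forces the weak recovery threshold of AMP to equal the
covariance threshold exactly when $w$ satisfies \eqref{eq:dini}. In that case,
structure in the prior beyond second moments cannot lower the threshold, and the
finite-$n$ gradient formula gives the linearization at every fixed point. Otherwise
the threshold can be lowered by any factor, and for $d=1$ the trivial bound $1/B$ is
the best possible.

We have not treated fixed points whose spectral radius is exactly one. It would also
be useful to replace Theorem~\ref{th:separation}(c) by a direct lower bound on the
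low-degree estimation error, as was done for i.i.d.\ priors in \cite{FJSW}.

\appendix

\section{Proofs for Section~\ref{sec:regularity}}
\subsection{Proof of Theorem~\ref{th:ineq}}\label{app:ineq}
We use the filtering identities behind stochastic localization \cite{Eldan,EM}. The
value $h_t$ is sufficient for $x$ given the path $(h_u)_{u\le t}$. The innovation
process $\widetilde W_t=h_t-\int_0^ta_u\,du$ is a Brownian motion in the filtration of $h$, and
\begin{align}\label{eq:filter}
da_t=A_t\,d\widetilde W_t,\qquad q(t)=\int_0^t\E\tr A_u^2\,du .
\end{align}
Since $\E|x|^4<\infty$, backward martingale convergence gives $A_u\to A_0$ in $L^2$ as
$u\to0$. Hence $q(t)/t\to\tr A_0^2$ as $t\to0$, for each fixed law of $x$.

Let $\cH_s=\sigma(x,W_u:u\le s)$. The first step shows that $a_t$ remains close to a
martingale when the signal is revealed.

\begin{lemma}\label{lem:drift}
For $0\le s<t$, we have $\|\E[a_t-a_s\mid\cH_s]\|_2^2\le2t\varepsilon(t)$.
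\end{lemma}
\begin{proof}
Write $A_u=A_u'+A_u''$, where $A_u'$ retains the eigenvalues that are at most $1/t$.
The process $\widetilde W$ is an $\cH$-semimartingale with $d\widetilde W_u=dW_u+(x-a_u)du$.
The integral of the bounded predictable process $A'$ is the same in both filtrations, so
\begin{align*}
a_t-a_s=\int_s^tA_u'\,dW_u+\int_s^tA_u'(x-a_u)\,du+\int_s^tA_u''\,d\widetilde W_u .
\end{align*}
The first term has mean zero given $\cH_s$. By Cauchy--Schwarz, the second has squared
norm at most $t\int_s^t\E|A_u'(x-a_u)|^2du=t\int_s^t\E\tr(A_u')^3du$. The third has
squared norm $\int_s^t\E\tr(A_u'')^2du$. These two quantities sum to at most $t\varepsilon(t)$.
\end{proof}

The second step bounds the part of $a_t$ that is nonlinear in the noise. Conditionally
on $x$, decompose square-integrable functions of $W$ into Wiener chaoses. Let $\Pi$ be
the orthogonal projection onto the chaoses of order at least two, and put
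$\beta(t)=\|\Pi a_t\|_2/\sqrt t$.

\begin{lemma}\label{lem:chaos}
For $s>0$, we have $\beta(s)^2\le C\sum_{j\ge1}2^{-j/2}\varepsilon(2^js)$.
\end{lemma}
\begin{proof}
Given $x$, the vector $a_{2s}$ is a function of $W_{2s}$, so its chaos expansion is its
Hermite expansion in $W_{2s}$. Conditioning on $\cH_s$ keeps the component of order
$p$ in the $p$-th chaos and multiplies its norm by $2^{-p/2}$. Hence
$\|\Pi\,\E[a_{2s}\mid\cH_s]\|_2\le\frac12\|\Pi a_{2s}\|_2$. By Lemma~\ref{lem:drift},
\begin{align*}
\|\Pi a_s\|_2\le\tfrac12\|\Pi a_{2s}\|_2+\sqrt{4s\varepsilon(2s)},\qquad\text{that is,}\qquad
\beta(s)\le2^{-1/2}\beta(2s)+2\sqrt{\varepsilon(2s)} .
\end{align*}
Since $\beta(t)\le\|x\|_2/\sqrt t$, iteration gives
$\beta(s)\le C\sum_{j\ge1}2^{-j/2}\sqrt{\varepsilon(2^js)}$. Now apply Cauchy--Schwarz.
\end{proof}

The last step compares one observation with two, using the Hoeffding decomposition
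\cite{Hoeffding} conditionally on $x$.

\begin{lemma}\label{lem:doubling}
For $s>0$, we have $\dfrac{q(2s)}{2s}-\dfrac{q(s)}s\le16\varepsilon(2s)+\beta(2s)^2$.
\end{lemma}
\begin{proof}
The observations $h^1=h_s$ and $h^2=h_{2s}-h_s$ are i.i.d.\ given $x$. Let
$a^i=\E[x\mid h^i]$ and $f=a_{2s}-a^1-a^2$. We have $\E\langle a_{2s},a^i\rangle=q(s)$ and
$\E\langle a^1,a^2\rangle=\|\E[a_s\mid x]\|_2^2\ge0$. Expanding the square gives
\begin{align*}
q(2s)-2q(s)\le\|f\|_2^2 .
\end{align*}
The operators $P_i=\E[\,\cdot\mid x,h^i]$ are commuting orthogonal projections. Therefore
\begin{align*}
\|f\|_2^2\le\|P_1f\|_2^2+\|P_2f\|_2^2+\|(1-P_1)(1-P_2)f\|_2^2 .
\end{align*}
Now $P_1f=\E[a_{2s}-a_s\mid\cH_s]-\E[a_s\mid\cH_0]$. Since $t\varepsilon(t)$ is
nondecreasing, Lemma~\ref{lem:drift} bounds the squared norm of each term by
$4s\varepsilon(2s)$. Thus $\|P_1f\|_2^2\le16s\varepsilon(2s)$, and the same holds for $P_2f$
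by symmetry.

The projection $(1-P_1)(1-P_2)$ annihilates $a^1$ and $a^2$. It also annihilates
$a_{2s}-\Pi a_{2s}$, which is affine in $h^1+h^2$ given $x$. The last term is
therefore at most $\|\Pi a_{2s}\|_2^2=2s\beta(2s)^2$. Divide by $2s$.
\end{proof}

Sum Lemma~\ref{lem:doubling} over $2s=2^{-i}t$, $i\ge0$, and apply
Lemma~\ref{lem:chaos}. The left side telescopes, and we obtain
\begin{align*}
\frac{q(t)}t-\tr A_0^2\le C\sum_{i\ge0}\sum_{j\ge0}2^{-j/2}\varepsilon(2^{j-i}t).
\end{align*}
The coefficient of $\varepsilon(2^lt)$ in the double sum is
$\sum_{j\ge\max(0,l)}2^{-j/2}\le4\min(1,2^{-l/2})$. This proves \eqref{eq:ineq}. \qed

\subsection{Proof of Theorem~\ref{th:C1}}\label{app:C1}
\paragraph{Part (a).}
Let $x=\gvec(X-\E[X\mid H_S])$, $A=A_S$ and $\bar U=U\otimes I_n$. Take independent
noises $W^U\sim\Normal(0,\bar U)$ and $W'\sim\Normal(0,tI-\bar U)$, and set
\begin{gather*}
W=W^U+W',\qquad h=tx+W,\qquad h^U=\bar Ux+W^U,\\
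a=\E[x\mid H_S,h],\qquad a^U=\E[x\mid H_S,h^U].
\end{gather*}
The pair $(H_S,h^U)$ is statistically equivalent to $H_{S+U}$. Moreover, $h$ is
sufficient for $x$ given $(h,h^U)$. Consequently,
\begin{align}\label{eq:increment}
\psi_n(S+U)-\psi_n(S)=\frac1n\tr_n\E[a^U(a^U)^\top],\qquad a^U=\E[a\mid H_S,h^U].
\end{align}
By \eqref{eq:filter}, applied given $H_S$, we have $\|a^U\|_2^2\le\|a\|_2^2\le Bnt$.

The definition of a weight gives $\min(1,rz)\le w(z)/w(1/r)$ for all $r>0$ and $z\ge0$.
Apply Theorem~\ref{th:ineq} to the law of $x$ given $H_S$, and average. The average
of $\varepsilon(r)$ is at most $Bn/w(1/r)$. With $\eta=Bnt\,\omega(t)$, we get
\begin{align}\label{eq:eta}
\|a\|_2^2\le t\,\E\tr A^2+C\eta,\qquad t\,\E\tr[A^2\min(1,tA)]\le\eta .
\end{align}

Let $R=A(I+tA)^{-1}$. Given $H_S$, the best linear estimator of $x$ from $h$ is $Rh$.
By orthogonality and \eqref{eq:eta},
\begin{align*}
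\|a-Rh\|_2^2=\|a\|_2^2-t\,\E\tr[AR]\le C\eta .
\end{align*}
Let $\lambda_i$ be the ordered eigenvalues of $A$. If $0\preceq V\preceq tI$, the ordered
eigenvalues of $VAV$ are at most $t^2\lambda_i$. Von Neumann's trace inequality gives
\begin{align}\label{eq:vN}
\|RVx\|_2^2=\E\tr[R^2VAV]\le\E\sum_i\frac{t^2\lambda_i^3}{(1+t\lambda_i)^2}\le\eta .
\end{align}
Taking $V=tI$, we conclude that $\|a-RW\|_2^2\le C\eta$. Next,
\begin{align*}
\E[RW\mid H_S,h^U]=R(h^U-\bar Ua^U)=AW^U-(A-R)W^U+R\bar U(x-a^U).
\end{align*}
The second term has squared norm at most $t\,\E\tr(A-R)^2\le\eta$. The third is
$R\bar Ux$ minus its conditional mean, so its squared norm is at most $\eta$ by
\eqref{eq:vN}. Conditional expectation is a contraction, and hence
\begin{align*}
\|a^U-AW^U\|_2^2\le C\eta .
\end{align*}
Finally, $n^{-1}\tr_n\E[AW^U(AW^U)^\top]=\cG_{n,S}(U)$ and $\|AW^U\|_2^2\le Bnt$. Since
$\|\tr_n(yz^\top)\|_F\le|y||z|$, equation \eqref{eq:increment} bounds the left side of
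\eqref{eq:expansion} by $2n^{-1}\sqrt{C\eta}\sqrt{Bnt}$, as required.

\paragraph{Part (b).}
Let $\delta=\|S-S'\|_\op$. The matrix $S''=S+\delta I$ exceeds each of $S$ and $S'$ by a
positive semi-definite matrix of norm at most $2\delta$. By \eqref{eq:increment} and
the bound that follows it, $\|\psi_n(S)-\psi_n(S')\|_F\le3B\delta$.

For $0\preceq U\preceq I$, part (a) places $\cG_{n,S}(U)$ within $CB\sqrt{\omega(t)}$ of
$(\psi_n(S+tU)-\psi_n(S))/t$. This quotient converges as $n\to\infty$, and $t$ is
arbitrary, so $\cG_{n,S}(U)$ is a Cauchy sequence. The same approximation gives
\begin{align*}
\|\cG_{n,S}(U)-\cG_{n,S'}(U)\|_F\le CB\big(\sqrt{\omega(t)}+\delta/t\big).
\end{align*}
Such $U$ span the symmetric matrices. Choosing $t=\sqrt\delta$ shows that $\cG_S$ is
continuous in $S$. Now pass to the limit in \eqref{eq:expansion}, and expand $\psi(S'')$
around both $S$ and $S'$. This gives $\psi(S')-\psi(S)=\cG_S(S'-S)+o(\delta)$. \qed

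\section{Proof of Theorem~\ref{th:example}}\label{app:example}
Choose an admissible $\pi$ with $\Var(v)=d\kappa$. Constants may depend on $\pi$, $w$ and $d$.

\paragraph{The scalar case.}
Consider the prior \eqref{eq:construction}. It is white and sub-Gaussian with constant
$b$. All block sizes tend to infinity, so $\psi=\psi_\pi$ by \eqref{eq:blockoverlap}.

Let $\varphi(z)=z^2w(z)$. Then $\varphi(cz)\le c^2\varphi(z)$ for $c\le1$, and
$\varphi(cz)\le c^3\varphi(z)$ for $c\ge1$. Consider a block of size $m=4^j$ at SNR $s>0$,
and put $\tau=2^js$. If $\tau\ge1$, Lemma~\ref{lem:block} gives $\Delta\le2\Theta\,2^j/\tau$.
If $\tau\le1$, it gives $\Delta\le b^2(|y|^2/m)\,2^j\tau$. In the latter case $s\le1$, so
$|y|^2/m$ has a bounded third moment. In both cases,
\begin{align}\label{eq:oneblock}
\E\varphi(\Delta)\le C\,4^jw(2^j)\min(\tau,1/\tau)^2 .
\end{align}
Summing over blocks, we get, uniformly in $s$,
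\begin{align}\label{eq:largepart}
\frac1n\sum_{\text{blocks}}\E\varphi(\Delta)
\le\frac C{Z_n}\sum_j\min\big(2^js,(2^js)^{-1}\big)^2\le\frac C{Z_n}.
\end{align}
Each block has one eigenvalue at most $b+\Delta$, and all other eigenvalues are at most
$b$. Since $\varphi(b+\Delta)\le8\varphi(b)+8\varphi(\Delta)$ and $A_0=I$, assumption $\WCw$ follows.

We also have $\E[\E[\zeta\mid y]^2]\le\E v^2$ and $w\ge1$. Since $Z_n\to\infty$,
\eqref{eq:largepart} and the triangle inequality give
$\sup_s\psi_n'(s)=\sup_sn^{-1}\E\tr A_s^2\le\E v^2+o(1)$.

\paragraph{General $d$.}
Divide the rows into $d$ independent groups whose sizes differ by at most one. In
group $l$, let column $l$ follow the scalar prior, and let all other entries be
independent standard Gaussians.

Consider the first group, with non-Gaussian column $\xi$. Partition $S$ accordingly and set
\begin{align*}
s=S_{11}-S_{12}(I+S_{22})^{-1}S_{21},\qquad
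e=\begin{bmatrix}1\\ e_2\end{bmatrix},\qquad e_2=-(I+S_{22})^{-1}S_{21}.
\end{align*}
Then $Se=(s,-e_2)$, so $0\le e^\top Se=s-|e_2|^2$ and $|e|^2\le1+s$. After integrating out
the Gaussian columns, $H_SS^{1/2}e$ is sufficient for $\xi$. It has the form
$s\xi+\Normal(0,sI)$, a scalar channel with SNR $s$. Given $\xi$ and $H_S$, the Gaussian
part of row $i$ has covariance $(I+S_{22})^{-1}$, and its mean is $e_2\xi_i$ plus a
function of $H_S$. The posterior covariance of the group is therefore
\begin{align}\label{eq:groupcov}
\big(0\oplus(I+S_{22})^{-1}\big)\otimes I+ee^\top\otimes A_s^\xi,
\end{align}
where $A_s^\xi$ is the posterior covariance in the scalar case.

The ordered eigenvalues of \eqref{eq:groupcov} are at most $1+(1+s)\lambda_i$, where the
$\lambda_i$ are those of $A_s^\xi$ padded with zeros. This is at most $1+2\lambda_i$ if
$s\le1$, and at most $3+4\Theta$ if $s\ge1$. Hence $\WCw$ holds uniformly in $S$. For fixed
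$S$, Lemma~\ref{lem:block} bounds \eqref{eq:groupcov} uniformly in $n$ and in the
observation; when $s=0$, use $A_0^\xi=I$. The Jacobian of the denoiser is
$A_S(S^{1/2}\otimes I_n)$, so $\WC$ holds.

Let $s_l$ and $e^{(l)}$ be the corresponding quantities for group $l$. Comparing
\eqref{eq:groupcov} with the same formula for the standard Gaussian prior gives
\begin{align*}
\psi(S)=S(I+S)^{-1}+\frac1d\sum_{l=1}^d\Big(\psi_\pi(s_l)-\frac{s_l}{1+s_l}\Big)e^{(l)}(e^{(l)})^\top .
\end{align*}
Here $s_l=S_{ll}+O(\|S\|_F^2)$, and $e^{(l)}$ is within $O(\|S\|_F)$ of the $l$-th basis
vector. This proves \eqref{eq:example}.

For $S\succeq0$ we have $\diag(S)\succeq S/d$. If $V\succeq0$ is a Perron eigenvector of
$\cT$, the positive map $\cA=\nabla\psi(0)\circ\cT$ therefore satisfies
$\cA(V)\succeq(1+\kappa/d)\rho(\cT)V$. So $\rho(\cA)\ge(1+\kappa/d)\rho(\cT)$, and
Lemma~\ref{lem:stability} gives the claimed instability.

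\paragraph{Assumptions of the SE theorem.}
The density of $\sqrt v$ is within constant factors of the log-concave density
proportional to $z$ on $[0,\sqrt b]$. It therefore satisfies a Poincar\'e inequality.
Let $\phi_n$ be as in (S1), so that $|\nabla\phi_n(X)|^2\le Cn^{-1}(1+\|X\|_n^{p-1})^2$. Apply
the tensorized Poincar\'e inequality in the independent variables $\sqrt v$ and $g$. If
$m_*$ is the largest block size, then
\begin{align*}
\Var(\phi_n(X))\le C\,\E\Big[\big(1+\max_{\text{blocks}}|g|^2\big)\,n^{-1}(1+\|X\|_n^{p-1})^2\Big]
\le C\sqrt{m_*/n}.
\end{align*}
The last step uses Cauchy--Schwarz, the bounded moments of $\|X\|_n$, and
$\E\max|g|^4\le\sum_{\text{blocks}}3m^2\le3nm_*$. Thus (S1) holds whenever $m_*=o(n)$.

The limiting Gram matrices required by assumption (S2) of \cite{RR} also exist for the
Bayes denoisers. Indeed, suppose that $m\to\infty$ and $|y|^2/m\to r$. The posterior of
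$u=(1+sv)^{-1}$ then concentrates at the unique maximizer of $\log u-ru$ on its range.
So the shrinkage factor converges, and the claim follows from the law of large numbers
within blocks and dominated convergence. \qed

\section{Proof of Theorem~\ref{th:separation}}\label{app:separation}
Choose $\delta>0$ with $\delta+6\sqrt{\delta/\epsilon}<\epsilon$, and let $b=2/\delta$. Take an
admissible $\pi$ so close to the mean-one law on $\{0,b\}$ that
\begin{align*}
\gamma:=\E[v\,\mathbf 1\{v>1/\delta\}]\ge1-\delta .
\end{align*}
Assumption (S1) was verified above, since $m=o(n)$. By Lemma~\ref{lem:block},
$\E\Delta^2\le2\Theta b^2\E|y|^2\le Cm$ for $s\le1$, and $\Delta\le2\Theta$ for $s\ge1$. Together
with the operator norm bound in that lemma, this gives $\WC$. Equation
\eqref{eq:blockoverlap} gives $\psi=\psi_\pi$.

\paragraph{Part (a).}
The scalar recursion is monotone and bounded, so it converges. Also
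$\psi_\pi(\lambda Q)\ge\gamma\lambda Q/(\delta+\lambda Q)$. Iteration of the right side from any
$Q>0$ converges to $\gamma-\delta/\lambda\ge1-\epsilon$.

\paragraph{Part (b).}
The algorithm maximizes $z^\top Yz$ over unit vectors $z$ supported on at most $2\delta k$
blocks. This takes at most $2^k$ eigenvector computations. For the principal submatrix
$G_I$ on a set $I$ of coordinates, we have
$\Pr\{\|G_I\|_\op>2\sqrt{|I|}+u\}\le2e^{-u^2/4}$. Since $k=o(n)$, a union bound shows that,
with high probability, $\|G_I\|_\op\le3\sqrt{\delta n}$ for all the supports considered.

Let $I^\star$ be the union of the blocks with $v>1/\delta$. Markov's inequality gives
$\Pr\{v>1/\delta\}\le\delta$. By the law of large numbers, $I^\star$ is one of the supports
considered with high probability, and $|X_{I^\star}|^2/n\to\gamma$ in probability. Comparing
the maximizer $\hat x$ with $X_{I^\star}/|X_{I^\star}|$ gives
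\begin{align*}
\frac{\langle\hat x,X\rangle^2}n\ge\frac{|X_{I^\star}|^2}n-6\sqrt{\delta/\lambda},
\end{align*}
which exceeds $1-\epsilon$ with probability tending to one.

\paragraph{Part (c).}
Let $X'$ be an independent copy of $X$. The formula for additive Gaussian models
\cite[Theorem~2.6]{KWB} reads
\begin{align*}
\|L^{\le D}\|^2=\sum_{j=0}^D\frac1{j!}\,\E\Big(\frac{\lambda\langle X,X'\rangle^2}{2n}\Big)^j .
\end{align*}
Given $X$ and the variances $v_i'$ of $X'$, we have $\langle X,X'\rangle\sim\Normal(0,nV)$ with
$V=k^{-1}\sum_{i=1}^kv_iv_i'|g_i|^2/m$. Since $(2j-1)!!\le2^jj!$, it follows that
$\|L^{\le D}\|^2\le\sum_{j\le D}\lambda^j\,\E V^j$.

The variable $V$ is an average of $k$ i.i.d.\ variables with mean one, whose
sub-exponential norm is bounded uniformly in $m$. Bernstein's inequality gives
$(\E V^j)^{1/j}\le1+C(\sqrt{j/k}+j/k)$. For $1\le j\le ck$ with $c$ small, we therefore have
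$\lambda(\E V^j)^{1/j}\le(1+\lambda)/2$. Summing the geometric series gives $2/(1-\lambda)$. \qed

\end{document}
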